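# Exact lifting and a compact relaxation for the multiple probabilistic covering location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the convex hull of the mixed integer set that models one customer in the multiple probabilistic covering location problem (MPCLP). Wang, Chen, and Ljubić proved that their lifted subadditive inequalities define facets of this hull if some location covers the customer with probability one. They also showed that separating these inequalities is NP-hard. We strengthen the first result and circumvent the second. First, with no assumption on the probabilities, we determine all facets that can be lifted from the restriction underlying a lifted subadditive inequality. This gives a necessary and sufficient facet condition, a dominating facet whenever the condition fails, and up to exponentially many further facets per inequality under the assumption of Wang, Chen, and Ljubić. Second, we construct a linear programming (LP) relaxation of polynomial size that implies every lifted subadditive inequality exactly. At every fractional point, it also closes at least a fraction $1-\varepsilon$ of the gap between these inequalities and the convex hull, with size polynomial in $1/\varepsilon$. Closing the whole gap requires superpolynomial size.

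**Keywords**: Covering location, sequence-independent lifting, facets, extended formulations

## 1 Introduction

Covering location models, which go back to Church and ReVelle (1974), place a limited number of facilities so that as much demand as possible is served. In the multiple probabilistic covering location problem (MPCLP) of Berman et al. (2019), a facility serves a customer only with some probability, and several facilities may share a location. The main difficulty is the probability that no facility serves a given customer, which is a product with integer exponents.

Álvarez-Miranda and Sinnl (2019) solved the MPCLP by branch-and-cut with submodular inequalities. Wang et al. (2025) obtained a much faster algorithm from a smaller formulation and a study of the single-customer set $\mathcal X$. Their most effective cuts are the *lifted subadditive inequalities*, and their main theorem states that these define facets of $\operatorname{conv}(\mathcal X)$ if some location covers the customer fully. Since they found the separation problem to be NP-hard, they used local search for it.

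This leaves two questions. Which facets arise from the construction in general, in particular for customers without a fully covering location? And can the strength of the whole family be obtained in polynomial time?

### 1.1 Contributions and outline

We answer both questions. Below, $n$ is the number of locations and $K$ is the number of facilities.

- We prove that the exact lifting function behind the lifted subadditive inequalities is superadditive on a logarithmic scale, and we list all facets that the lifting produces (Theorem 3.2). Suppose that the probabilities are positive, and consider the inequality defined by a set $\mathcal C$ of locations. If a fully covering location exists, there are exactly $2^{|\mathcal C|}$ such facets, and the facet of Wang et al. (2025) is one of them. Otherwise there is exactly one, and it strictly dominates their inequality unless $\mathcal C=\varnothing$.
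- We construct an LP relaxation of $\mathcal X$, in time polynomial in $n$, $K$, $1/\varepsilon$, and the encoding length of the probabilities, that implies all lifted subadditive inequalities. At every point, its error with respect to the convex hull is at most $\varepsilon$ times the error of the whole family (Theorem 4.3). The same holds when the cardinality constraint of the MPCLP is added to $\mathcal X$. In particular, every point that violates a lifted subadditive inequality can be cut off in polynomial time.

The second result concerns complexity. The degree of the polynomial is large, and we report no computational experiments.

Section 2 recalls the formulation and the known inequalities. Section 3 derives the facets, Section 4 presents the compact relaxation, and Section 5 concludes. The longer proofs are in the appendices.

### 1.2 Polyhedral approaches

We begin with work on the hypograph of a concave function of a linear form. For binary variables, Ahmed and Atamtürk (2011) strengthened the submodular inequalities of Nemhauser and Wolsey (1981) by sequence-independent lifting (Wolsey, 1977). Shi et al. (2022) showed that the exact lifting functions are themselves subadditive, and so obtained facets. Their theorem is the model for our Lemma 3.1.

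Li et al. (2026) treated bounded general integer variables without indicators. They use approximate lifting functions and obtain facets under sufficient conditions. Qian et al. (2026) described the hull of the epigraph under generalized upper bound constraints, which is relevant when coverage is minimized. In $\mathcal X$, each location carries both an integer variable and an indicator, and the inequalities use a separate secant at each location. The lifting theorems above are not stated for this situation.

We next turn to extended formulations. Approximate extended formulations were studied by Van Vyve and Wolsey (2006). Closest in spirit to Section 4 are Bazzi et al. (2016), who captured slightly weakened knapsack cover inequalities by an LP of quasi-polynomial size, and Eisenbrand et al. (2026), who approximated Gomory closures of packing problems. Our relaxation implies its target family with no weakening.

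The construction uses several known devices:

- rounding in a dynamic program (Ibarra and Kim, 1975);
- flow formulations of dynamic programs and decision diagrams (Martin et al., 1990; Bergman and Cire, 2018);
- prefix products of probabilities (O'Hanley et al., 2013);
- products of constraints (Sherali and Adams, 1990) and nonnegative decompositions of slacks (Yannakakis, 1991);
- a three-moment test for a single nonzero coordinate, known from data streams (Ganguly, 2007).

Rounding alone leaves an error even at points where a lifted subadditive inequality is tight. The main task in Section 4 is to make the error proportional to the slack, for all the inequalities at once.

## 2 Problem formulation

This section fixes the notation, which mostly follows Wang et al. (2025), and states their result.

### 2.1 Problem definition

Let $\mathcal I=[n]=\{1,\dots,n\}$ be the set of locations, $\mathcal J$ the set of customers, and $K\ge2$ the number of facilities. Customer $j$ has demand $d_j>0$, and a facility at $i$ covers it with probability $p_{ij}$. The integer $y_i$ counts the facilities at $i$, and the binary variable $z_i$ indicates whether $y_i\geq 1$. For a given $\theta\in[0,1]$, the MPCLP is

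$$
\begin{aligned}
\max\quad&\sum_{j\in\mathcal J}d_j\big(\theta\zeta_j+(1-\theta)\eta_j\big)\\
\text{s.t.}\quad&\zeta_j\le\max_{i\in\mathcal I}p_{ij}z_i,\qquad \eta_j\le1-\prod_{i\in\mathcal I}(1-p_{ij})^{y_i},\qquad\forall\,j\in\mathcal J,\\
&\sum_{i\in\mathcal I}y_i\le K,\qquad z\le y\le Kz,\qquad y\in\mathbb Z_{\ge0}^n,\quad z\in\{0,1\}^n .
\end{aligned}
\tag{MPCLP}
$$

We use the conventions $0^0=1$ and $x^+=\max\{x,0\}$, and $e^i$ denotes the $i$-th unit vector.

### 2.2 The single-customer set and the lifted subadditive inequalities

We fix a customer and omit its index, so that $j$ may now denote a location. Put $q_i=1-p_i$ and $w(y)=\prod_{i\in\mathcal I}q_i^{y_i}$, and let

$$
\mathcal X=\{(\eta,y,z)\in\mathbb R\times\mathbb Z_{\ge0}^n\times\{0,1\}^n:\ \eta\le1-w(y),\ z\le y\le Kz\}.
$$

In $\mathcal X$ we have $z=z(y)$, where $z_i(y)=\min\{y_i,1\}$. The projection of $\operatorname{conv}(\mathcal X)$ onto $(y,z)$ is the product $\mathcal T$ of $n$ triangles with vertices $(0,0)$, $(1,1)$, and $(K,1)$. As $\eta$ is unbounded below, $\operatorname{conv}(\mathcal X)$ is full-dimensional.

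Let $\mathcal I_{\rm P}=\{i:p_i<1\}$ and $\mathcal I_{\rm F}=\{i:p_i=1\}$. Choose $\mathcal C\subseteq\mathcal I_{\rm P}$ and $k_i\in[K-1]$ for $i\in\mathcal I_{\rm P}\setminus\mathcal C$. Let $b\in\{0,1\}^n$ be the incidence vector of $\mathcal C$, let $p_{\mathcal C}=\prod_{i\in\mathcal C}q_i=w(b)>0$, and define

$$
c_i(y_i,z_i)=\begin{cases}p_i(y_i-z_i),& i\in\mathcal C,\\[2pt] p_iq_i^{k_i}(y_i-k_iz_i)+(1-q_i^{k_i})z_i,& i\in\mathcal I_{\rm P}\setminus\mathcal C.\end{cases}
$$

The lifted subadditive inequality is

$$
\eta\le H_{\mathcal C,k}(y,z):=1-p_{\mathcal C}+p_{\mathcal C}\Big(\sum_{i\in\mathcal I_{\rm P}}c_i(y_i,z_i)+\sum_{i\in\mathcal I_{\rm F}}z_i\Big).\tag{LS}
$$

**Theorem 2.1** (Wang et al., 2025, Section 4.2). *Inequality (LS) is valid for $\mathcal X$. It defines a facet of $\operatorname{conv}(\mathcal X)$ whenever $\mathcal I_{\rm F}\ne\varnothing$.*

For integer $y_i$, we abbreviate $c_i(y_i,\min\{y_i,1\})$ to $c_i(y_i)$. A secant of a concave function through two consecutive integers lies on or above the function at all integers. Hence

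$$
c_i(y_i)\ge1-q_i^{(y_i-b_i)^+}\ge0,\qquad\forall\,y_i\in\{0,\dots,K\}.\tag{1}
$$

The first inequality is an equation for $y_i\in\{0,1,2\}$ if $i\in\mathcal C$, and for $y_i\in\{0,k_i,k_i+1\}$ otherwise. We also use the Weierstrass product inequality

$$
\prod_iu_i\ge1-\sum_i(1-u_i),\qquad u_i\in[0,1].\tag{2}
$$

## 3 Strong valid inequalities

In this section, $\mathcal C$ and $k$ are fixed. We call a valid inequality $\eta\le H(y,z)$ for $\mathcal X$ a *lifting* if $H$ is affine and agrees with $H_{\mathcal C,k}$ on the affine subspace

$$
z_i=1\quad(i\in\mathcal C),\qquad y_i=z_i=0\quad(i\in\mathcal I_{\rm F}).
$$

Inequality (LS) is one lifting. We first study the lifting function and then determine all liftings that define facets.

### 3.1 The exact lifting function

For $\mathcal M\subseteq\mathcal I_{\rm P}$ and $t\ge1$, define

$$
G_{\mathcal M}(t)=\min\Big\{t\prod_{j\in\mathcal M}q_j^{\,y_j-b_j}-1+\sum_{j\in\mathcal M}c_j(y_j):\ y_j\in\{b_j,\dots,K\},\ \forall\,j\in\mathcal M\Big\}.\tag{3}
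$$

By (1) and (2), the objective is at least $(t-1)\prod_{j\in\mathcal M}q_j^{y_j-b_j}$. Thus $G_{\mathcal M}(1)=0$, and $G_{\mathcal M}(t)>0$ for $t>1$. Since $c_j(b_j)=0$, enlarging $\mathcal M$ cannot increase $G_{\mathcal M}(t)$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *For all $\mathcal M\subseteq\mathcal I_{\rm P}$ and $t,t'\ge1$, we have $G_{\mathcal M}(tt')\ge G_{\mathcal M}(t)+G_{\mathcal M}(t')$.*

### 3.2 Exactly lifted subadditive inequalities for $\operatorname{conv}(\mathcal X)$

For $i\in\mathcal C$, put

$$
\gamma_i=G_{\mathcal I_{\rm P}\setminus\{i\}}(1/q_i).
$$

Then $\gamma_i>0$ for $i\in\mathcal C^+:=\{i\in\mathcal C:p_i>0\}$, and $\gamma_i=0$ for the other $i\in\mathcal C$. For $\mathcal D\subseteq\mathcal C^+$, the *exactly lifted subadditive inequality* is

$$
\eta\le H_{\mathcal C,k}(y,z)-p_{\mathcal C}\sum_{i\in\mathcal D}\gamma_i\Big(1-z_i-\sum_{f\in\mathcal I_{\rm F}}z_f\Big).\tag{ELS}
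$$

For $\mathcal D=\varnothing$, this is (LS). Our first main result is proved in Appendix B.

**Theorem 3.2.** *Let $\mathcal C\subseteq\mathcal I_{\rm P}$ and $k\in[K-1]^{\mathcal I_{\rm P}\setminus\mathcal C}$ be arbitrary.*

*(i) Inequality (ELS) is valid for $\mathcal X$ for every $\mathcal D\subseteq\mathcal C^+$.*

*(ii) It defines a facet of $\operatorname{conv}(\mathcal X)$ if and only if $\mathcal I_{\rm F}\ne\varnothing$ or $\mathcal D=\mathcal C^+$.*

*(iii) No other lifting defines a facet of $\operatorname{conv}(\mathcal X)$.*

*Hence the liftings give exactly $2^{|\mathcal C^+|}$ facets if $\mathcal I_{\rm F}\neq\varnothing$, and exactly one facet otherwise. In particular, (LS) defines a facet if and only if $\mathcal I_{\rm F}\ne\varnothing$ or $p_{\mathcal C}=1$.*

**Example 3.3.** Let $K=2$, $p=(\frac12,\frac12)$, $\mathcal C=\{1\}$, and $k_2=1$. At $t=2$, the objective of (3) with $\mathcal M=\{2\}$ takes the values $1,\frac12,\frac14$ for $y_2=0,1,2$. So $\gamma_1=\frac14$, and (LS) and (ELS) with $\mathcal D=\{1\}$ read

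$$
\eta\le\tfrac12+\tfrac14(y_1-z_1)+\tfrac18(y_2+z_2),\qquad
\eta\le\tfrac12+\tfrac14(y_1-z_1)+\tfrac18(y_2+z_2)-\tfrac18(1-z_1).
$$

Only the second defines a facet. If a location with $p_3=1$ is added, the right-hand sides gain the terms $\frac12z_3$ and $\frac58z_3$, respectively, and both inequalities define facets.

### 3.3 Choosing the set $\mathcal D$ and the coefficients

At a fractional point, the best set $\mathcal D$ consists of those $i\in\mathcal C^+$ with $z_i+\sum_{f\in\mathcal I_{\rm F}}z_f<1$. Moreover, (ELS) remains valid if each $\gamma_i$ is replaced by any number in $[0,\gamma_i]$, because the result is a convex combination of inequalities (ELS). The lower bound below can therefore be used in a cut without solving (3).

**Proposition 3.4.** *For $i\in\mathcal C$, let $\kappa_i$ be the smallest of the numbers $1$, $q_j$ $(j\in\mathcal C\setminus\{i\})$, and $q_j^{k_j+1}$ $(j\in\mathcal I_{\rm P}\setminus\mathcal C)$. Then*

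$$
\kappa_i\ln(1/q_i)\le\gamma_i\le\kappa_i\,p_i/q_i .
$$

*Proof.* Let $G=G_{\mathcal I_{\rm P}\setminus\{i\}}$. At $y=b$, the objective of (3) equals $t-1$. Raising one coordinate to $2$ (for $j\in\mathcal C$) or to $k_j+1$ (for $j\notin\mathcal C$) gives $(t-1)q_j$ or $(t-1)q_j^{k_j+1}$. Setting $t=1/q_i$ yields the upper bound.

The function $G$ is piecewise linear. Where it is differentiable, its slope is $u=\prod_jq_j^{y_j-b_j}$ for any minimizer $y$. Choose one with $y_j=b_j$ whenever $p_j=0$. If $y_j=b_j$ for all $j$, then $tu\ge1\geq\kappa_i$.

Otherwise, lower some $y_j>b_j$ by one. This raises the product term by $tu\,p_j/q_j$. It lowers $c_j$ by $p_j$ if $j\in\mathcal C$, and by at least $p_jq_j^{k_j}$ if $j\notin\mathcal C$. By optimality, $tu\ge\kappa_i$ again. Hence $G'(t)\ge\kappa_i/t$, and integrating from $1$ to $1/q_i$ gives the lower bound. ∎

## 4 A compact relaxation implying all lifted subadditive inequalities

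In this section, we treat $\mathcal X$ and its cardinality-constrained version together. For $B\in\{K,nK\}$, let

$$
\mathcal Y=\Big\{y\in\{0,\dots,K\}^n:\sum_iy_i\le B\Big\},\qquad \mathcal X_B=\{(\eta,y,z)\in\mathcal X:y\in\mathcal Y\},
$$

so that $\mathcal X_{nK}=\mathcal X$. On $\mathcal P=\operatorname{conv}\{(y,z(y)):y\in\mathcal Y\}$, define

$$
\Phi^{\rm c}(y,z)=\max\{\eta:(\eta,y,z)\in\operatorname{conv}(\mathcal X_B)\},\qquad
\Phi^{\rm LS}(y,z)=\min\Big\{1,\ \min_{\mathcal C,k}H_{\mathcal C,k}(y,z)\Big\}.
$$

Then $\Phi^{\rm c}\le\Phi^{\rm LS}$, and the difference is the gap left by all inequalities (LS) together with $\eta\le1$.

Let $L=\max_{i\in\mathcal I_{\rm P}}\ln(1/q_i)$, with $L=0$ if $\mathcal I_{\rm P}=\varnothing$. For rational $p$, the number $L$ is at most the encoding length of $p$. Throughout, $1/\varepsilon$ is a positive integer, and

$$
\delta=\frac{\varepsilon}{6nK},\qquad\beta=1-\frac{\delta}{nK}.
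$$

### 4.1 A decision diagram for $\mathcal Y$

We split each factor as $q_i=\bar q_i(1-a_i)$. For $i\in\mathcal I_{\rm P}$, let $\bar q_i$ be the smallest number in $\{1,\beta,\beta^2,\dots\}$ that is at least $q_i$. For $i\in\mathcal I_{\rm F}$, let $\bar q_i=a_i=0$. After renumbering the locations,

$$
\delta/(nK)>a_1\ge a_2\ge\dots\ge a_n\ge0 .
$$

Define $W(y)=\prod_i\bar q_i^{\,y_i}$ and $v_j(y)=\prod_{i\le j}(1-a_i)^{y_i}$ for $0\le j\le n$. On $\{0,\dots,K\}^n$ we have

$$
w=Wv_n,\qquad 1-\delta\le v_j\le1.\tag{4}
$$

Next, we write the residuals $a_i$ in floating-point form. If $a_i>0$, let the *level* $\tau_i$ be the integer with $\delta^{\tau_i+1}<a_i\le\delta^{\tau_i}$, and let $m_i=\lfloor a_i/\delta^{\tau_i+2}\rfloor$. Locations with $a_i=0$ get $m_i=0$ and a common level larger than all other levels. The levels are nondecreasing in $i$, we have $0\le m_i\le\delta^{-2}$, and

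$$
(1-\delta)a_i\le m_i\delta^{\tau_i+2}\le a_i.\tag{5}
$$

Put $\tau_{n+1}=\tau_n$. For $\ell\in[n+1]$, divide the locations before $\ell$ into three groups:

$$
A_\ell^0=\{j<\ell:\tau_j=\tau_\ell\},\quad A_\ell^1=\{j<\ell:\tau_j=\tau_\ell-1\},\quad A_\ell^2=\{j<\ell:\tau_j\le\tau_\ell-2\}.
$$

By the definition of the levels,

$$
a_\ell\le\delta a_j,\qquad\forall\,\ell\in[n],\ j\in A_\ell^2.\tag{6}
$$

The *state* $\sigma_\ell(y)$ consists of the following data:

$$
W(y),\qquad\prod_{j<\ell}\bar q_j^{\,y_j},\qquad\sum_{j\in A}y_j\,(1,\ j,\ j^2,\ m_j)\quad\text{for }A=A_\ell^0,\ A_\ell^1,\ A_\ell^2 .
$$

The first two entries lie in $\{0\}\cup\{\beta^m:m\in\mathbb Z,\ 0\le m\le n^2K^2L/\delta\}$. The other twelve are integers between $0$ and $nK\max\{n^2,\delta^{-2}\}$. So the number of states is polynomial in $n$, $K$, $L$, and $1/\varepsilon$. Each group for $\ell+1$ is a union of some of the sets $A_\ell^0,A_\ell^1,A_\ell^2,\{\ell\}$. Therefore $\sigma_{\ell+1}(y)$ is determined by $\sigma_\ell(y)$ and $y_\ell$.

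The decision diagram has the states $\sigma_\ell(y)$, $y\in\mathcal Y$, as the nodes of layer $\ell$. For $y\in\mathcal Y$ and $\ell\in[n]$, it has an arc with label $y_\ell$ from $\sigma_\ell(y)$ to $\sigma_{\ell+1}(y)$. Arcs with the same tail and label are identified.

The paths from layer $1$ to layer $n+1$ correspond bijectively to the points of $\mathcal Y$. To see this, take a path with labels $y$. The first entry of the state is constant along the path, and the remaining entries are computed from $y$. The last node is the state of some point of $\mathcal Y$. Hence its first entry equals its second entry $W(y)$, and $\sum_iy_i\le B$. Thus $y\in\mathcal Y$, and the path is the path of $y$.

### 4.2 The extended formulation

All functions in this subsection have domain $\mathcal Y$. Let $\chi_e(y)\in\{0,1\}$ indicate that the path of $y$ uses arc $e$, and let $x_{\ell r}(y)\in\{0,1\}$ indicate that $y_\ell=r$.

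We call a linear combination of the functions $\chi_e$ *additive*. Every function of the pair $(\sigma_\ell(y),y_\ell)$ is additive. Since $W(y)$ is part of the state, $W\chi_e$ is a nonnegative multiple of $\chi_e$. In particular, $Wg$ is additive whenever $g$ is.

Define

$$
\Psi=\{1\}\cup\{v_j-(1-\delta):0\le j\le n\},\qquad
\mathcal F=\{\chi_e\,x_{\ell r}\,\psi:\ e\text{ an arc},\ \ell\in[n],\ 0\le r\le K,\ \psi\in\Psi\}.
$$

The family $\mathcal F$ has polynomial size, and its members are nonnegative by (4). We write $g\succeq g'$ if $g-g'$ is a nonnegative combination of members of $\mathcal F$. The notation $g\ge g'$ means pointwise inequality.

**Lemma 4.1.**

*(i) If $g\ge0$ depends on at most two coordinates of $y$, then $g\psi\succeq0$ for all $\psi\in\Psi$.*

*(ii) If $g\succeq0$, then $Wg\succeq0$.*

*(iii) If $g$ is additive and $g(y)\ge0$ whenever $y_\ell=r$, then $x_{\ell r}\,g\succeq0$.*

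*Proof.* In (i), $g$ is a nonnegative combination of products $x_{jr'}x_{\ell r}$, and each $x_{jr'}$ is a sum of functions $\chi_e$. Statement (ii) holds because $W\chi_e$ is a nonnegative multiple of $\chi_e$.

For (iii), write $g=\sum_eg_e\chi_e$, and keep only the arcs used by some $y\in\mathcal Y$ with $y_\ell=r$. With arc lengths $g_e$, every path of this subgraph from layer $1$ to layer $n+1$ has nonnegative length. Let $D(\nu)$ be the length of a shortest path in the subgraph from layer $1$ to node $\nu$. For $e=(\nu,\nu')$, put $g'_e=D(\nu)+g_e$ if $\nu'$ is in layer $n+1$, and $g'_e=D(\nu)+g_e-D(\nu')$ otherwise. Then $g'_e\ge0$, and telescoping gives $x_{\ell r}g=\sum_eg'_e\chi_ex_{\ell r}$. ∎

The formulation has one variable $\xi_f$ for each $f\in\mathcal F$. Let $V\subseteq\mathbb R^{\mathcal F}$ be the linear span of the vectors $(f(y))_{f\in\mathcal F}$, $y\in\mathcal Y$. For $\xi\in V$ and $g=\sum_f\lambda_ff$, put

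$$
\langle g\rangle_\xi=\sum_f\lambda_f\xi_f.
$$

This value does not depend on the representation of $g$, because $\sum_f\lambda_ff=0$ implies that $\lambda$ is orthogonal to $V$. The span of $\mathcal F$ contains all additive functions, since $\chi_e=\sum_r\chi_ex_{1r}$. It also contains

$$
w=W\big(v_n-(1-\delta)\big)+(1-\delta)W.\tag{7}
$$

Let $\mathcal Q_\varepsilon$ be the set of points $(\eta^*,y^*,z^*)$ for which some $\xi$ satisfies

$$
\xi\in V,\quad\xi\ge0,\quad\langle1\rangle_\xi=1,\quad\eta^*\le1-\langle w\rangle_\xi,\quad y_i^*=\langle y_i\rangle_\xi,\quad z_i^*=\langle z_i\rangle_\xi,\ \ \forall\,i\in\mathcal I.\tag{EF}
$$

### 4.3 Strength of the relaxation

System (EF) does not depend on $\mathcal C$ or $k$. The next lemma, proved in Appendix C, shows that it nevertheless contains a suitable lower bound on $w$ for each choice of them.

**Lemma 4.2.** *For all $\mathcal C$ and $k$, there is an additive function $\hat w$ such that $w\succeq\hat w$ and*

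$$
\hat w(y)\ge(1-\varepsilon)\,w(y)+\varepsilon\big(1-H_{\mathcal C,k}(y,z(y))\big),\qquad\forall\,y\in\mathcal Y .
$$

We can now prove our second main result.

**Theorem 4.3.** *The polyhedron $\mathcal Q_\varepsilon$ has the following properties.*

*(i) $\operatorname{conv}(\mathcal X_B)\subseteq\mathcal Q_\varepsilon$.*

*(ii) Every $(\eta^*,y^*,z^*)\in\mathcal Q_\varepsilon$ satisfies $(y^*,z^*)\in\mathcal P$ and*

$$
\eta^*\le\Phi^{\rm c}(y^*,z^*)+\varepsilon\big(\Phi^{\rm LS}(y^*,z^*)-\Phi^{\rm c}(y^*,z^*)\big).\tag{8}
$$

*In particular, all inequalities (LS) are valid for $\mathcal Q_\varepsilon$.*

*(iii) The numbers of variables and constraints in (EF) are polynomial in $n$, $K$, $L$, and $1/\varepsilon$. For rational $p$, the system can be constructed in time polynomial in $n$, $K$, $1/\varepsilon$, and the encoding length of $p$.*

*Proof.* (i) For $(\eta,y,z)\in\mathcal X_B$, take $\xi=(f(y))_{f\in\mathcal F}$. The claim follows because $\mathcal Q_\varepsilon$ is convex.

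(ii) Let $\xi$ satisfy (EF). Then $g\succeq g'$ implies $\langle g\rangle_\xi\ge\langle g'\rangle_\xi$, and in particular $\langle\chi_e\rangle_\xi\ge0$. The functions $\chi_e$ satisfy flow conservation at every inner node, and their sum over the arcs leaving layer $1$ is $1$. Hence the numbers $\langle\chi_e\rangle_\xi$ form a unit flow. Decomposing it into paths gives a probability distribution $\mu$ on $\mathcal Y$ such that

$$
\langle g\rangle_\xi=\mathbb E_\mu[g]\qquad\text{for every additive }g .
$$

It follows that $(y^*,z^*)=\mathbb E_\mu[(y,z(y))]\in\mathcal P$ and that $\mathbb E_\mu[1-w]\le\Phi^{\rm c}(y^*,z^*)$.

For any $\mathcal C$ and $k$, the function $H_{\mathcal C,k}$ is affine, so Lemma 4.2 gives

$$
\eta^*\le1-\langle w\rangle_\xi\le1-\mathbb E_\mu[\hat w]\le(1-\varepsilon)\,\Phi^{\rm c}(y^*,z^*)+\varepsilon H_{\mathcal C,k}(y^*,z^*).
$$

By (7), we also have $w\succeq(1-\delta)W$. The function $(1-\delta)W$ is additive and is at least $(1-\varepsilon)w$. The same argument therefore gives $\eta^*\le(1-\varepsilon)\Phi^{\rm c}(y^*,z^*)+\varepsilon$. Together these bounds prove (8). Since $\Phi^{\rm c}\le\Phi^{\rm LS}$, we obtain $\eta^*\le\Phi^{\rm LS}(y^*,z^*)$.

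(iii) The subspace $V$ is described by at most $|\mathcal F|$ equations, which proves the size bound. Now let $p$ be rational. All numbers $\bar q_i$, $a_i$, $\tau_i$, and $m_i$ can be computed in polynomial time. To build the diagram, start from each candidate value of $W$ and apply the transitions layer by layer. Keep the arcs that lead to a final state whose first two entries agree and whose total count is at most $B$. The representations of $1$, $y_i$, $z_i$, and $w$ in terms of $\mathcal F$ are then explicit.

It remains to find equations for $V$. This subspace is the column space of the Gram matrix with entries $\sum_{y\in\mathcal Y}f(y)f'(y)$, where $f,f'\in\mathcal F$. Expanding the two factors from $\Psi$ writes $ff'$ as a combination of at most four functions, each of which is a product of arc weights along the path of $y$. The sum of such a product over all paths is computed in one pass through the diagram, with numbers of polynomial length. Gaussian elimination on the Gram matrix then gives the equations. ∎

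### 4.4 Separation and LP bounds

Consider three LP relaxations of (MPCLP) that share the same valid linear constraints on $(y,z,\zeta)$. These include $(y,z)\in\mathcal T$, the cardinality constraint, and upper bounds on $\zeta$. For each customer:

- the first relaxation imposes $\operatorname{conv}(\mathcal X_K)$;
- the second imposes all inequalities (LS) and $\eta\le1$;
- the third imposes (EF) with $B=K$.

Denote their optimal values by $o^{\rm c}$, $o^{\rm LS}$, and $o^\varepsilon$. Below, $p$ is rational, and polynomial time is meant as in Theorem 4.3(iii), with any further rational input included in the encoding length.

**Corollary 4.4.**

*(i) Given a rational point, one can in polynomial time either find a valid inequality for $\mathcal X$ that it violates, or certify that it satisfies all inequalities (LS).*

*(ii) The polyhedron $\mathcal Q_\varepsilon$ satisfies all inequalities (ELS) with $\gamma_i$ replaced by $(1-\varepsilon)\gamma_i$. A number in $[(1-\varepsilon)\gamma_i,\gamma_i]$ can be computed in polynomial time.*

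*(iii) $o^{\rm c}\le o^\varepsilon\le o^{\rm c}+\varepsilon\,(o^{\rm LS}-o^{\rm c})$.*

*Proof.* (i) Test whether (EF) with $\varepsilon=1$ and $B=nK$ is feasible for the given point. If it is, Theorem 4.3(ii) applies. If it is not, a Farkas certificate gives a violated inequality that is valid for $\mathcal Q_1\supseteq\mathcal X$.

(ii) The scaled inequality is the combination of (ELS) and (LS) with weights $1-\varepsilon$ and $\varepsilon$, so it follows from (8). Now take $B=nK$ and minimize $(H_{\mathcal C,k}(y,z)-\eta)/p_{\mathcal C}$ over $\mathcal Q_\varepsilon$, subject to $z_j=1$ for $j\in\mathcal C\setminus\{i\}$ and $z_j=0$ for $j\in\mathcal I_{\rm F}\cup\{i\}$. The optimal value is at least $(1-\varepsilon)\gamma_i$ by the scaled inequality. It is at most $\gamma_i$ because $\mathcal X\subseteq\mathcal Q_\varepsilon$.

(iii) The first inequality follows from Theorem 4.3(i). Take a solution attaining $o^\varepsilon$. Replacing each customer's $\eta$ by $\Phi^{\rm c}(y,z)$, or by $\Phi^{\rm LS}(y,z)$, gives a feasible solution of the first or the second relaxation. The objective is nondecreasing in these variables, so (8) yields $o^\varepsilon\le(1-\varepsilon)o^{\rm c}+\varepsilon o^{\rm LS}$. ∎

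Statement (i) is consistent with the NP-hardness result of Wang et al. (2025), because the cut that it returns need not belong to the family (LS).

Finally, Theorem 4.3 cannot be extended to $\varepsilon=0$. We use the theorem of Rothvoß (2017): for even $N$, every linear extended formulation of the perfect matching polytope of the complete graph on $N$ vertices has $2^{\Omega(N)}$ inequalities.

**Proposition 4.5.** *For every $K\ge2$ and infinitely many $n$, there are rational probabilities with $O(\log n)$ bits each such that every linear extended formulation of $\operatorname{conv}(\mathcal X)$ has $2^{\Omega(\sqrt n)}$ inequalities.*

*Proof.* Let $N$ be even. Take the complete graph whose vertices are the first $N$ primes, and let its $n=\binom N2$ edges be the locations. For an edge $i=\{u,u'\}$, put $q_i=1/(uu')$. Let $w_0$ be the reciprocal of the product of the $N$ primes. By unique factorization, $w(y)=w_0$ if and only if $y$ is the incidence vector of a perfect matching.

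For $t>0$ we have $t\ge1+\ln t$, with equality only at $t=1$. Taking $t=w(y)/w_0$ shows that

$$
1-\eta\ge w_0\Big(1-\ln w_0+\sum_iy_i\ln q_i\Big)
$$

is valid for $\mathcal X$. It is tight exactly at the points $(1-w_0,y,y)$ with $y$ a perfect matching. So the perfect matching polytope is affinely isomorphic to a face of $\operatorname{conv}(\mathcal X)$. An extended formulation of a polyhedron gives one of any face by adding an equation, and the bound follows. ∎

## 5 Conclusions

We have determined all facets obtained by lifting the restriction behind a lifted subadditive inequality, and with them the exact condition under which that inequality defines a facet. We have also shown that an LP of polynomial size implies the whole family and closes all but an $\varepsilon$ fraction of its gap to the convex hull, although separation of the family is NP-hard.

We do not know whether the coefficients $\gamma_i$ can be computed exactly in polynomial time, or whether the size in Theorem 4.3 can be made polynomial in $\log K$. The closed-form coefficients of Proposition 3.4 are cheap to add to an existing separation routine, and their computational effect remains to be tested.

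## Appendix A. Proof of Lemma 3.1

*Proof.* A *list* is a finite set $\Lambda$ of pairs $(u,c)$ with $0<u\le1$ that contains $(1,0)$. Put

$$
g_\Lambda(t)=\min_{(u,c)\in\Lambda}(tu-1+c).
$$

Call $\Lambda$ *superadditive* if $g_\Lambda(tt')\ge g_\Lambda(t)+g_\Lambda(t')$ for all $t,t'\ge1$. The *product* of lists $\Lambda_1,\dots,\Lambda_m$ consists of all pairs $(\prod_ju_j,\sum_jc_j)$ with $(u_j,c_j)\in\Lambda_j$.

We first show that a product $\Lambda$ of superadditive lists is superadditive. Write $g=g_\Lambda$, and let the pairs $(u_j,c_j)$, $j\in[m]$, attain $g(tt')$. We use the inequality

$$
xx'-1\ge(x-1)+(x'-1)\qquad\text{if }x,x'\ge1\text{ or }x,x'\le1.\tag{9}
$$

If $t\prod_ju_j\ge1$, then (9) gives

$$
g(tt')\ge\Big(t\prod_ju_j-1+\sum_jc_j\Big)+(t'-1)\ge g(t)+g(t').
$$

Otherwise, let $\ell$ be the first index with $t\prod_{j\le\ell}u_j<1$. Put $x=t\prod_{j<\ell}u_j\ge1$ and $x'=t'\prod_{j>\ell}u_j$, so that $g(tt')=xx'u_\ell-1+\sum_jc_j$. There are two cases.

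(i) If $x'<1$, then (9) applies to $xu_\ell$ and $x'$, and

$$
g(tt')\ge\Big(xu_\ell-1+\sum_{j\le\ell}c_j\Big)+\Big(x'-1+\sum_{j>\ell}c_j\Big)\ge g(t)+g(t').
$$

(ii) If $x'\ge1$, then $xx'u_\ell-1+c_\ell\ge g_{\Lambda_\ell}(xx')\ge g_{\Lambda_\ell}(x)+g_{\Lambda_\ell}(x')$, and

$$
g(tt')\ge\Big(g_{\Lambda_\ell}(x)+\sum_{j<\ell}c_j\Big)+\Big(g_{\Lambda_\ell}(x')+\sum_{j>\ell}c_j\Big)\ge g(t)+g(t').
$$

In each of these displays, the last step holds because the two brackets are the values at $t$ and $t'$ of members of $\Lambda$, with $(1,0)$ chosen from every unused list.

Now $G_{\mathcal M}=g_\Lambda$, where $\Lambda$ is the product of the lists

$$
\Lambda_j=\{(q_j^{\,r-b_j},c_j(r)):r=b_j,\dots,K\},\qquad j\in\mathcal M.
$$

It therefore suffices to show that each $\Lambda_j$ is superadditive.

For $0<q\le1$, the list $\{(1,0),(q,1-q)\}$ has $g(t)=q(t-1)$ for $t\ge1$, so it is superadditive by (9). The product of $m$ copies of it is $\Lambda(q,m)=\{(q^r,r(1-q)):r=0,\dots,m\}$, which is thus superadditive. For $j\in\mathcal C$, we have $\Lambda_j=\Lambda(q_j,K-1)$.

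For $j\notin\mathcal C$ and $0\le r\le K-k_j$,

$$
tq_j^{k_j+r}-1+c_j(k_j+r)=q_j^{k_j}\big(tq_j^r-1+rp_j\big).
$$

For $0\le r<k_j$ and $t\geq1$, inequality (1) gives $tq_j^r-1+c_j(r)\ge(t-1)q_j^r\ge(t-1)q_j^{k_j}$, which is the value attained at $k_j$. Hence $g_{\Lambda_j}=q_j^{k_j}g_{\Lambda(q_j,K-k_j)}$ on $[1,\infty)$, and $\Lambda_j$ is superadditive. ∎

## Appendix B. Proof of Theorem 3.2

*Proof.* For $y\in\{0,\dots,K\}^n$, write $z=z(y)$ and

$$
S(y)=\frac{w(y)}{p_{\mathcal C}}-1+\sum_{i\in\mathcal I_{\rm P}}c_i(y_i).
$$

At the point $(1-w(y),y,z)$, inequality (ELS) is equivalent to

$$
S(y)\ge\sum_{i\in\mathcal D}\gamma_i(1-z_i)-\Big(1+\sum_{i\in\mathcal D}\gamma_i\Big)\sum_{f\in\mathcal I_{\rm F}}z_f.\tag{10}
$$

For $i\in\mathcal C$, let $y^{(i)}$ be a minimizer in the definition of $\gamma_i$, extended by zeros on $\{i\}\cup\mathcal I_{\rm F}$. Then $S(y^{(i)})=\gamma_i$, and $y^{(i)}_j\geq1$ for all $j\in\mathcal C\setminus\{i\}$.

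**Statement (i).** If $z_f=1$ for some $f\in\mathcal I_{\rm F}$, then the right-hand side of (10) is at most $-1$, whereas $S(y)\ge-1$ by (1). Otherwise, let $\mathcal U=\{i\in\mathcal C:y_i=0\}$. Then

$$
S(y)\overset{(a)}{\ge}G_{\mathcal I_{\rm P}\setminus\mathcal U}\Big(\prod_{i\in\mathcal U}\frac1{q_i}\Big)\overset{(b)}{\ge}\sum_{i\in\mathcal U}G_{\mathcal I_{\rm P}\setminus\mathcal U}(1/q_i)\overset{(c)}{\ge}\sum_{i\in\mathcal U}\gamma_i\ge\sum_{i\in\mathcal D}\gamma_i(1-z_i).
$$

Here (a) uses (3) and $c_i(0)=0$. Step (b) is Lemma 3.1, or $G_{\mathcal I_{\rm P}}(1)=0$ if $\mathcal U=\varnothing$. Step (c) holds because $\mathcal I_{\rm P}\setminus\mathcal U\subseteq\mathcal I_{\rm P}\setminus\{i\}$.

**Statement (ii).** Suppose that $\mathcal I_{\rm F}=\varnothing$ and that some $i\in\mathcal C^+\setminus\mathcal D$ exists. The inequality for $\mathcal D\cup\{i\}$ is valid and $\gamma_i>0$. So the face defined by the inequality for $\mathcal D$ also lies in the hyperplane $z_i=1$. Since $\operatorname{conv}(\mathcal X)$ is full-dimensional, this face is not a facet.

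Conversely, suppose that $\mathcal I_{\rm F}\ne\varnothing$ or $\mathcal D=\mathcal C^+$. Call $y$ *tight* if it satisfies (10) with equality. Consider an affine function that vanishes on the face defined by (ELS). After subtracting a multiple of the equation of (ELS), it does not involve $\eta$ and can be written as

$$
\lambda_0+\sum_{i\in\mathcal C}\big(\lambda_i(y_i-z_i)+\lambda_i'(1-z_i)\big)+\sum_{i\notin\mathcal C}(\lambda_iy_i+\lambda_i'z_i).
$$

It vanishes at all tight vectors. We show that all its coefficients are zero.

1. The vector $b$ is tight, so $\lambda_0=0$.
2. For $i\in\mathcal C$, the vector $b+e^i$ is tight, so $\lambda_i=0$.
3. For $i\in\mathcal I_{\rm P}\setminus\mathcal C$, both $b+k_ie^i$ and $b+(k_i+1)e^i$ are tight, so $\lambda_i=\lambda_i'=0$.
4. For $i\in\mathcal D\cup(\mathcal C\setminus\mathcal C^+)$, the vector $y^{(i)}$ is tight, so $\lambda_i'=0$. If $\mathcal I_{\rm F}=\varnothing$, no coefficient remains.
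5. For $f\in\mathcal I_{\rm F}$ and $i\in\mathcal C^+\setminus\mathcal D$, both $e^f$ and $e^f+e^i$ are tight, so $\lambda_i'=0$.
6. For $f\in\mathcal I_{\rm F}$, both $e^f$ and $2e^f$ are tight, so $\lambda_f=\lambda_f'=0$.

Thus the face lies in only one hyperplane, and it is a facet.

**Statement (iii).** Every lifting has the form

$$
\eta\le1-p_{\mathcal C}+p_{\mathcal C}\Big(\sum_{i\in\mathcal I_{\rm P}}c_i(y_i,z_i)-\sum_{i\in\mathcal C}\alpha_i(1-z_i)+\sum_{f\in\mathcal I_{\rm F}}(\lambda_fy_f+\lambda_f'z_f)\Big)\tag{11}
$$

for some real $\alpha_i$, $\lambda_f$, and $\lambda'_f$. Validity at $y^{(i)}$ gives $\alpha_i\le\gamma_i$. For $f\in\mathcal I_{\rm F}$ and $r\in\{1,K\}$, validity at $re^f+\sum_{i\in\mathcal C:\alpha_i\le0}e^i$ gives $r\lambda_f+\lambda_f'\ge1+\sum_{i\in\mathcal C}\alpha_i^+$. Checking the three vertices of the triangle, we obtain

$$
\lambda_fy_f+\lambda_f'z_f\ge\Big(1+\sum_{i\in\mathcal C}\alpha_i^+\Big)z_f\qquad\text{on }\mathcal T.
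$$

Hence (11) is implied by the constraints of $\mathcal T$ together with

$$
\eta\le H_{\mathcal C,k}(y,z)-p_{\mathcal C}\sum_{i\in\mathcal C}\alpha_i^+\Big(1-z_i-\sum_{f\in\mathcal I_{\rm F}}z_f\Big).
$$

Since $0\le\alpha_i^+\le\gamma_i$, this last inequality is a convex combination of inequalities (ELS).

A facet-defining inequality of a full-dimensional polyhedron that is implied by finitely many valid inequalities is a positive multiple of one of them. The constraints of $\mathcal T$ do not involve $\eta$. So if (11) defines a facet, it is one of the inequalities (ELS). Finally, different sets $\mathcal D\subseteq\mathcal C^+$ give different coefficients of the variables $z_i$, $i\in\mathcal C^+$, which yields the stated count. ∎

## Appendix C. Proof of Lemma 4.2

*Proof.* Let $b$ be the incidence vector of $\mathcal C$. It need not belong to $\mathcal Y$. Define the following functions of $y_i$:

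$$
\Delta_i=y_i-b_i,\qquad\pi_i=\big(1-(1-a_i)^{\Delta_i}\big)^+,\qquad\rho_i=\big((1-a_i)^{\Delta_i}-1\big)^+ .
$$

Thus $(1-a_i)^{\Delta_i}=1+\rho_i-\pi_i$. For $\Delta_i>0$, we have $\pi_i=a_i\sum_{r=0}^{\Delta_i-1}(1-a_i)^r$. Therefore

$$
(1-\delta)a_i\Delta_i^+\le\pi_i\le a_i\Delta_i^+\le Ka_i\le\delta/n,\tag{12}
$$

$$
\pi_i\ge a_i\ \text{ if }\Delta_i>0,\qquad\rho_i\ge a_i\ \text{ if }\Delta_i<0.\tag{13}
$$

Put $R_j=v_j(y)/v_j(b)$ and $P_\ell=\sum_{j<\ell}\pi_j\le\delta$, and define

$$
s=R_n-1+\sum_i\pi_i,\qquad s_0=\sum_j\rho_j+\sum_{j<\ell}\pi_j\pi_\ell=\sum_j\rho_j+\sum_\ell\pi_\ell P_\ell .
$$

We compare $s$ with $s_0$, approximate $s_0$ by an additive function, and then return to $w$.

**Step 1: $s\succeq(1-\delta)^2s_0$ and $0\le s\le s_0/(1-\delta)$.**

The expression $R_j(1-\sum_{\ell>j}\pi_\ell)$ equals $1-\sum_i\pi_i$ for $j=0$ and $R_n$ for $j=n$. Summing its increments gives

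$$
s=\sum_{j=1}^nR_{j-1}\,g_j,\qquad g_j=\rho_j\Big(1-\sum_{\ell>j}\pi_\ell\Big)+\pi_j\sum_{\ell>j}\pi_\ell .
$$

We can rewrite $g_j$ as

$$
g_j=\Big(1-\delta+\frac{j\delta}n\Big)\rho_j+\sum_{\ell>j}\rho_j\Big(\frac\delta n-\pi_\ell\Big)+\sum_{\ell>j}\pi_j\pi_\ell .
$$

By (12), every term here is a nonnegative function of at most two coordinates. Moreover,

$$
R_{j-1}-(1-\delta)=\frac{v_{j-1}-(1-\delta)}{v_{j-1}(b)}+(1-\delta)\Big(\frac1{v_{j-1}(b)}-1\Big)
$$

is a nonnegative combination of members of $\Psi$. Lemma 4.1(i) now gives

$$
s\succeq(1-\delta)\sum_jg_j\succeq(1-\delta)^2s_0.
$$

The pointwise bounds follow from $g_j\ge0$, $\sum_jg_j\le s_0$, and $0\le R_{j-1}\le1/(1-\delta)$.

**Step 2: an additive function $\hat s$ with $(1+\varepsilon/6)s_0\succeq\hat s$.**

For $\ell\in[n]$, define

$$
\hat P_\ell(y)=\min\big\{P_\ell(y'):\ y'\in\mathcal Y,\ \sigma_\ell(y')=\sigma_\ell(y),\ y'_j\ge b_j\ \ \forall\,j<\ell\big\},\tag{14}
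$$

with $\hat P_\ell(y)=0$ if there is no such $y'$. Then $0\le\hat P_\ell\le\delta$, and $\hat P_\ell$ depends only on $\sigma_\ell(y)$. Hence

$$
\hat s=\sum_j\rho_j+\sum_\ell\pi_\ell\hat P_\ell
$$

is additive. Consider the function

$$
h_\ell=\pi_\ell(P_\ell-\hat P_\ell)+K\delta\sum_{j<\ell}\rho_j .
$$

If $\Delta_j\ge0$ for all $j<\ell$, then $y$ is feasible in (14), so $\hat P_\ell\le P_\ell$. If $\Delta_j<0$ for some $j<\ell$, then $\pi_\ell\hat P_\ell\le K\delta a_\ell\le K\delta a_j\le K\delta\rho_j$ by (12) and (13). In both cases $h_\ell\ge0$.

On each set $\{y:y_\ell=r\}$, the function $\pi_\ell$ is constant, so $h_\ell$ agrees there with an additive function. By Lemma 4.1(iii), $h_\ell=\sum_rx_{\ell r}h_\ell\succeq0$. Summing over $\ell$ gives

$$
s_0+K\delta\sum_\ell\sum_{j<\ell}\rho_j\succeq\hat s .
$$

By Lemma 4.1(i), $ns_0\succeq\sum_\ell\sum_{j<\ell}\rho_j$. Since $nK\delta=\varepsilon/6$, the claim follows.

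**Step 3: $\hat s\ge(1-\varepsilon/3)s_0$.**

Fix $y\in\mathcal Y$ and $\ell\in[n]$. It suffices to prove

$$
\pi_\ell(P_\ell-\hat P_\ell)\le2K\delta\,s_0,\tag{15}
$$

because summing (15) over $\ell$ gives $s_0-\hat s\le(\varepsilon/3)s_0$. We distinguish three cases.

(a) *Some $j<\ell$ has $\Delta_j<0$.* Then $\pi_\ell P_\ell\le K\delta a_\ell\le K\delta\rho_j\le K\delta s_0$.

(b) *At least two locations $j\in A_\ell^2$ have $\Delta_j>0$.* For each $j<\ell$, choose one of these locations $j'\ne j$. By (12), (6), and (13), $\pi_\ell\le Ka_\ell\le K\delta a_{j'}\le K\delta\pi_{j'}$. Each unordered pair $\{j,j'\}$ arises at most twice, so

$$
\pi_\ell P_\ell\le K\delta\sum_{j<\ell}\pi_j\pi_{j'}\le2K\delta s_0 .
$$

(c) *Neither (a) nor (b) holds.* Then $y$ is feasible in (14). Let $y'$ be a minimizer in (14), and put $\Delta'=y'-b$. Both $\Delta_j$ and $\Delta'_j$ are nonnegative for all $j<\ell$.

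If $A_\ell^2\neq\varnothing$, choose $j_0\in A_\ell^2$ such that $\Delta_j=0$ for all other $j\in A_\ell^2$. Since $\sigma_\ell(y')=\sigma_\ell(y)$,

$$
\sum_{j\in A_\ell^2}(j-j_0)^2\Delta'_j=\sum_{j\in A_\ell^2}(j-j_0)^2\Delta_j=0,\qquad\sum_{j\in A_\ell^2}\Delta'_j=\sum_{j\in A_\ell^2}\Delta_j .
$$

The first equation forces $\Delta'_j=0$ for $j\in A_\ell^2\setminus\{j_0\}$, and the second then gives $\Delta'_{j_0}=\Delta_{j_0}$. So $y'$ and $y$ agree on $A_\ell^2$.

Now let $A$ be $A_\ell^0$ or $A_\ell^1$. All locations in $A$ have the same level $\tau$, and equality of the states gives $\sum_{j\in A}m_j\Delta'_j=\sum_{j\in A}m_j\Delta_j$. By (12) and (5),

$$
\sum_{j\in A}\pi_j(y')\ge(1-\delta)\delta^{\tau+2}\sum_{j\in A}m_j\Delta'_j=(1-\delta)\delta^{\tau+2}\sum_{j\in A}m_j\Delta_j\ge(1-\delta)^2\sum_{j\in A}\pi_j(y).
$$

Adding the three groups yields $\hat P_\ell(y)=P_\ell(y')\ge(1-2\delta)P_\ell(y)$. Hence $\pi_\ell(P_\ell-\hat P_\ell)\le2\delta\pi_\ell P_\ell\le2\delta s_0$. This proves (15) in all cases.

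**Step 4: construction of $\hat w$.**

Let $\bar s=(1-\delta)^2\hat s/(1+\varepsilon/6)$, which is additive. Steps 1 and 2 give $s\succeq\bar s$. Steps 1 and 3, together with $\delta\le\varepsilon/6$, give

$$
\bar s\ge\frac{(1-\delta)^3(1-\varepsilon/3)}{1+\varepsilon/6}\,s\ge\Big(1-3\delta-\frac\varepsilon3-\frac\varepsilon6\Big)s\ge(1-\varepsilon)s .
$$

Define the additive functions

$$
u=v_n(b)\,W\Big(1-\sum_i\pi_i\Big),\qquad\hat w=u+v_n(b)\,W\bar s .
$$

By (4) and the definition of $s$, we have $w=u+v_n(b)Ws$. Lemma 4.1(ii) therefore gives $w\succeq\hat w$. Pointwise,

$$
\hat w\ge u+(1-\varepsilon)(w-u)=(1-\varepsilon)w+\varepsilon u .
$$

It remains to show that $u(y)\ge1-H_{\mathcal C,k}(y,z(y))$. Put $\omega_i=\bar q_i^{\,\Delta_i^+}\in[0,1]$. Then $W(y)\ge W(b)\prod_i\omega_i$, $v_n(b)W(b)=p_{\mathcal C}$, and $\omega_i(1-\pi_i)=q_i^{\Delta_i^+}$. As $1-\sum_i\pi_i\ge0$, we obtain

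$$
\begin{aligned}
\frac{u(y)}{p_{\mathcal C}}&\ge\Big(\prod_i\omega_i\Big)\Big(1-\sum_i\pi_i\Big)\overset{(a)}{\ge}1-\sum_i(1-\omega_i)-\sum_i\omega_i\pi_i\\
&=1-\sum_i\big(1-q_i^{\Delta_i^+}\big)\overset{(b)}{\ge}1-\sum_{i\in\mathcal I_{\rm P}}c_i(y_i)-\sum_{i\in\mathcal I_{\rm F}}z_i(y)=\frac{1-H_{\mathcal C,k}(y,z(y))}{p_{\mathcal C}} .
\end{aligned}
$$

Here (a) uses (2) and $\prod_j\omega_j\le\omega_i$. Step (b) uses (1), and the fact that $1-q_i^{y_i}=z_i(y)$ for $i\in\mathcal I_{\rm F}$. ∎
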